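# Understanding the Zero-Temperature Limit of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

At zero temperature, self-attention formally becomes a discontinuous differential equation in which every token moves toward its highest-scoring key. This hardmax equation can have many solutions. Geshkovski, Letrouit, Polyanskiy and Rigollet asked for a principle that selects one, and expected softmax attention to converge as the temperature vanishes. We study the problem using a scaling idea from the theory of guided diffusion. Suppose the value matrix is the identity and the symmetric part of the query–key matrix is positive semidefinite of rank at least two. Then almost every input has exactly one hardmax solution, and softmax attention converges to it at a rate linear in the temperature. For symmetric positive definite query–key matrices, we also select a unique law at every input with distinct tokens, compute exact tie-breaking probabilities for keys of common radius, and prove clustering. For general weights the expected convergence is false: we give explicit matrices for which it fails on an open set of inputs.

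## 1 Introduction

A deep transformer can be modeled as a system of interacting particles, with tokens as particles and depth as time [Sander et al., 2022; Geshkovski et al., 2023]. Without normalization the tokens grow, and attention becomes increasingly selective. This motivates the *hardmax* model, in which a token attends only to the keys that maximize its score.

The hardmax vector field jumps whenever two keys tie, and a tied token may have several continuations. Geshkovski et al. [2023, Section 8.1.2; 2025, Problem 6] proposed this model as the zero-temperature limit of self-attention. They asked whether a selection principle restores uniqueness, and whether clustering can then be recovered.

The strongest result we know is that of Alcalde et al. [2026, Theorem 4.9]. For the identity value matrix and a symmetric positive definite query–key matrix, they prove well-posedness when every vertex of the initial convex hull strictly prefers itself and no other token is tied. Under these assumptions no token ever changes its key, and open sets of inputs are excluded. Appendix A discusses further prior work.

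Our starting point is the analysis of classifier-free guidance by Pfrommer et al. [2026]. They observe that the flows of Gaussian mixtures with means of common radius are closed under scaling. The scale can therefore be moved into the initial condition, and the resulting concentration bounded independently of it. These flows are softmax attention over frozen keys, with the scale acting as an inverse temperature.

**Contributions.**

1. We prove uniqueness and justify the zero-temperature limit for almost every input (Theorem 3.3). Tokens may change keys, and the query–key matrix may be nonsymmetric or of low rank.
2. In the symmetric positive definite case, we give a selection principle at every input with distinct tokens (Theorem 3.4). We also find an exact law for common-radius ties (Theorem 3.5) and prove clustering (Theorem 3.6).
3. We show that for general weights the limit can fail to exist on an open set of inputs (Theorem 3.7).

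## 2 Self-Attention Preliminaries

**Notation:** A configuration is $Z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, with $n,d\ge2$. We write $A=Q^\top K$ for the query–key matrix, $V$ for the value matrix, and $|\cdot|$ for the Euclidean norm. Convergence of paths means uniform convergence on bounded time intervals.

**Definition 2.1 (Softmax Dynamics).** For a continuous inverse temperature $\beta=\beta(t)\ge0$, let $Z^\beta$ solve

$$
\dot z_i=\sum_jP_{ij}V(z_j-z_i),\qquad P_{ij}=\frac{e^{\beta z_i^\top Az_j}}{\sum_ke^{\beta z_i^\top Az_k}}. \tag{2.1}
$$

The field is smooth in $Z$ and has linear growth, so its flow $\Phi^\beta_t$ is a global diffeomorphism. Unless stated otherwise, $\beta$ is constant.

**Definition 2.2 (Hardmax Solution).** Let $M_i(Z)=\arg\max_jz_i^\top Az_j$. A *solution* is a locally absolutely continuous path satisfying, for almost every $t$,

$$
\dot z_i\in V\big(\operatorname{conv}\{z_j:j\in M_i(Z)\}-z_i\big). \tag{2.2}
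$$

For a map $\ell:[n]\to[n]$, define the linear field $(F_\ell Z)_i=V(z_{\ell(i)}-z_i)$. A solution is *pure* if $\dot Z=F_\ell Z$, where $\ell(i)\in M_i(Z)$ and $\ell$ changes finitely often in bounded time. We say that $i$ *selects* $\ell(i)$, and call a change of $\ell$ a *switch*.

The inclusion (2.2) allows every tie-breaking rule, including the usual uniform average over $M_i$. Uniqueness in this class therefore covers all such rules.

**Proposition 2.3 (Limit Points).** *Let $A,V$ be arbitrary. Suppose $\beta_m(t)\to\infty$ for every $t>0$, and $Z^{\beta_m}(0)\to Z_0$. Then the paths $Z^{\beta_m}$ are precompact, and each limit point is a solution starting at $Z_0$.*

**Motivation for a selection principle.** Take $A=V=I_2$ and

$$
z_1=(1,1),\qquad z_2=(-1,1),\qquad z_3=(0,0). \tag{2.3}
$$

The first two tokens stay fixed. The third may travel to $z_1$, to $z_2$, or to their midpoint, or it may remain at the origin. Examples of this kind led to the question of Geshkovski et al.

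## 3 A Selection Principle for Hardmax Attention

All proofs are in Appendix C. We begin with a single token attending to frozen keys $\mu_k$, $k\in M$, of common norm. Suppose they are tied at a point $a$, so that $a\cdot\mu_k$ is independent of $k$. Take $A=V=I$ and, for $b>0$, set

$$
\beta(t)=b(e^{2t}-e^t),\qquad y=\sqrt b\,(e^tz-a),\qquad \tau=\sqrt b\,(e^t-1). \tag{3.1}
$$

The next proposition is the Guided Density theorem of Pfrommer et al. [2026] in these coordinates.

**Proposition 3.1 (Frozen Keys).** *For every $b$, the token obeys the same equation,*

$$
\frac{dy}{d\tau}=\frac{\sum_{k\in M}e^{\tau y\cdot\mu_k}\mu_k}{\sum_{k\in M}e^{\tau y\cdot\mu_k}}. \tag{3.2}
$$

*Its flow $Y_\tau$ carries $\mathcal N(0,I/\gamma)$, for $\gamma>0$, to the density*

$$
\gamma^{d/2}\exp\Big(-\frac{\gamma-1}{2}|Y_\tau^{-1}(y)|^2\Big)\,\hat p_\tau(y),\qquad
\hat p_\tau(y)=\frac1{|M|}\sum_{k\in M}\mathcal N(y;\tau\mu_k,I).
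$$

**Approach Sketch:** We use two features of this model. First, the temperature enters only through a rescaling of time and of the initial condition. This gives the exact law in Theorem 3.5 and suggests the counterexample in Theorem 3.7.

Second, the Jacobian of the velocity is a nonnegative multiple of a covariance matrix, so sharper attention cannot compress volume. In (2.1) each token is also a key, which adds a term of apparent size $\beta$ to the divergence. An entropy identity shows that this term is at least $-1$.

**Proposition 3.2 (Bounded Concentration).** *If $V=I$ and $A+A^\top\succeq0$, then for every schedule $\beta$ and every Borel set $E$,*

$$
\operatorname{Leb}\big((\Phi_t^\beta)^{-1}E\big)\le e^{n(d+1)t}\operatorname{Leb}(E).
$$

A trajectory that starts without ties can branch only after meeting an algebraic set of codimension two. The bound implies that almost no trajectory meets this set.

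> **Theorem 3.3 (Almost-Everywhere Uniqueness).** Let $V=I$, and let $A+A^\top$ be positive semidefinite of rank at least two. There is a full-measure set of inputs, called *regular*, with the following properties.
>
> 1. The inclusion (2.2) has exactly one solution $Z$ on $[0,\infty)$. It is pure, and every $M_i$ is a singleton except at the switches.
> 2. For any schedules with $\beta_m(t)\to\infty$ for all $t>0$, we have $Z^{\beta_m}\to Z$.
> 3. For constant $\beta\to\infty$ and each $T$, we have $\sup_{t\le T}|Z^\beta(t)-Z(t)|=O(1/\beta)$. The constant depends on $A$, $T$ and the input.

**Interpretation:** For an input drawn from any density, all tie-breaking conventions almost surely give the same trajectory, and softmax attention converges to it. The case $V=\lambda I$ with $\lambda>0$ follows by rescaling time.

### 3.1 Selection at Ties

At the remaining inputs, we select a law by adding vanishing noise to the tokens.

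> **Theorem 3.4 (Selection Principle).** Let $V=I$ and $A=A^\top\succ0$. Let $Z_0$ be any input with distinct tokens, and let $G$ be a standard Gaussian vector in $\mathbb R^{nd}$. The weak limit
>
> $$\mathsf P_{Z_0}=\lim_{\varepsilon\downarrow0}\ \lim_{\beta\to\infty}\operatorname{Law}\big(t\mapsto\Phi_t^\beta(Z_0+\varepsilon G)\big)$$
>
> exists and is concentrated on pure solutions starting at $Z_0$. For regular $Z_0$, it is the point mass at the unique solution.

In example (2.3), the scores $G_3\cdot z_1$ and $G_3\cdot z_2$ are independent. The third token stays at the origin when both are negative, which has probability $1/4$. It travels to each of $z_1,z_2$ with probability $3/8$. The path to the midpoint is never selected.

When noise and temperature vanish together, Proposition 3.1 determines the outcome for keys of common radius.

> **Theorem 3.5 (Common-Radius Ties).** Let $A=V=I$. Start tokens $1,\dots,r$ at distinct points $\mu_1,\dots,\mu_r$ of common norm. For $i>r$, let $a_i\ne0$ lie in the interior of their convex hull, and start token $i$ at $a_i+G_i/\sqrt{\gamma b}$. Here $\gamma>0$ is fixed and the $G_i$ are independent standard Gaussians.
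>
> Under the schedule (3.1), as $b\to\infty$, the dynamics converge almost surely to the solution
>
> $$z_k(t)=\mu_k\quad(k\le r),\qquad z_i(t)=e^{-t}a_i+(1-e^{-t})\mu_{k_i}\quad(i>r).$$
>
> The indices $k_i\in M_i:=\arg\max_ka_i\cdot\mu_k$ are independent. For each $i$ there are disjoint open sets $\Omega_{ik}$, $k\in M_i$, independent of $\gamma$ and each of standard Gaussian measure $1/|M_i|$, such that
>
> $$\Pr(k_i=k)=\int_{\Omega_{ik}}\gamma^{d/2}e^{-(\gamma-1)|y|^2/2}\,\mathcal N(y;0,I)\,dy.$$
>
> In particular, $k_i$ is uniform on $M_i$ when $\gamma=1$.

**Interpretation:** At $\gamma=1$, the conventional weights $1/|M_i|$ become the probabilities of pure trajectories, whatever the arrangement of the tied keys. The relative scale of noise and temperature matters. If $b\to\infty$ before the same perturbation vanishes, token $i$ selects the tied key maximizing $G_i\cdot\mu_k$. For three tied keys forming a triangle with angles $\theta_k$, the probabilities are then $(\pi-\theta_k)/2\pi$.

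### 3.2 Clustering

Call token $a$ a *leader* if $M_a=\{a\}$ at some time.

> **Theorem 3.6 (Hardmax Clustering).** Let $V=I$ and $A=A^\top\succ0$. The solution from a regular input has finitely many switches on $[0,\infty)$. There is a time $t_0$ after which every token $i$ selects a stationary leader, located at a vertex $v_i$ of the limiting convex hull, and
>
> $$z_i(t)=v_i+e^{-(t-t_0)}\big(z_i(t_0)-v_i\big).$$

### 3.3 Failure of the Limit for General Weights

> **Theorem 3.7 (Nonconvergence).** For $d=7$ and $n=9$, there are matrices $A,V$ and a nonempty open set of inputs on which $Z^\beta(1)$ has no limit as $\beta\to\infty$. Each of these inputs has more than one hardmax solution.

**Interpretation:** In our example, increasing $\beta$ moves the initial condition of a fixed planar flow outward along a ray. This flow has two sinks whose basins spiral around each other. The ray enters both basins infinitely often, and the two sinks give the token different macroscopic velocities.

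## 4 Discussion and Conclusion

For $V=I$ and $A=A^\top\succ0$, the setting of the polytope clustering theorem of Geshkovski et al. [2023], the selection problem has a positive answer. The zero-temperature limit is unique almost everywhere, extends to a law at every input with distinct tokens, and generically clusters after finitely many switches. For arbitrary weights, the zero-temperature limit is not a selection principle, even after a null set of inputs is discarded. Appendix B describes what remains open.

## A Extended Prior Work

**Hardmax attention.** Alcalde et al. [2025] prove clustering in discrete time, where the update rule itself gives uniqueness. Alcalde et al. [2026] relate that update to the Frank–Wolfe method and prove the continuous-time result described in Section 1. The shrinking convex hull and the finite set of possible limits used for Theorem 3.6 come from Geshkovski et al. [2023].

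**Attention and Gaussian mixtures.** The interpretation of attention weights as mixture posteriors is well known [Gabbur et al., 2021]. From Pfrommer et al. [2026] we take the exchange of scale for initial condition, the reweighted density, and the use of the covariance to obtain bounds independent of scale.

**Discontinuous flows.** The theorem of Ambrosio [2004] requires an absolutely continuous divergence, whereas the hardmax divergence has a singular part on the ties. Lions and Seeger [2024] allow this for one-sided Lipschitz fields. The hardmax field is not one-sided Lipschitz, since its jumps are not normal to the tie surfaces. Avoiding small sets through a volume bound is a classical argument [Aizenman, 1978]. Swenson et al. [2018] use related reasoning for best-response dynamics in potential games.

**Selection and its failure.** Selection by small noise goes back at least to Bafico and Baldi [1982]. Regularizations of other singular equations are known to have multiple limits [Ciampa et al., 2020; Drivas and Mailybaev, 2021]. In Theorem 3.7 the regularization is prescribed by the attention model, and the failure persists when all tokens are perturbed.

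## B Limitations and Extended Discussion

We do not classify all pairs $(A,V)$. For example, $V=I$ with indefinite $A$ is not covered. Theorem 3.7 rules out uniqueness and selection by the zero-temperature limit for general weights, but not rules unrelated to softmax attention. Theorem 3.4 assumes distinct tokens, and we do not claim that its laws form a Markov family. Our model has one head and no normalization or feed-forward layers.

## C Deferred Proofs

When $V=I$, each velocity points from a token to a point of the convex hull. Hence $\max_i\theta\cdot z_i$ is nonincreasing for every $\theta$, and the hull shrinks under both (2.1) and (2.2).

### Proof of Proposition 2.3

Linear growth, uniformly in $\beta$, gives precompactness by Arzelà–Ascoli. Along a subsequence, the paths converge to $Z$ and the weights $P_{ij}$ converge weak-* in $L^\infty$ to stochastic weights $p_{ij}$. Passing to the limit in the integral equation gives $\dot z_i=\sum_jp_{ij}V(z_j-z_i)$. If $t>0$ and $j\notin M_i(Z(t))$, then $P_{ij}(t)\to0$. Thus $p_{ij}$ vanishes at almost every such time. ∎

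### Proof of Proposition 3.1

From (3.1), $dy/d\tau=z+\dot z$ and

$$
\beta(t)\,z\cdot\mu_k=\tau\sqrt b\,a\cdot\mu_k+\tau y\cdot\mu_k.
$$

The first term is independent of $k$, which gives (3.2).

The density $\mathcal N(y;\tau\mu_k,I)$ is transported by the constant velocity $\mu_k$. Because the keys have common norm, it is proportional in $k$ to $e^{\tau y\cdot\mu_k}$. Summing over $k$ shows that (3.2) transports $\hat p_\tau$, with $\hat p_0=\mathcal N(0,I)$. The ratio of two densities transported by the same flow is constant along trajectories. Evaluating it at $\tau=0$ gives the formula. ∎

### Proof of Proposition 3.2

Put $m_i=\sum_jP_{ij}z_j$. The gradient in $z_i$ of the $j$th logit is $\beta Az_j+\beta\mathbf 1_{j=i}A^\top z_i$. Therefore

$$
\operatorname{div}_{z_i}m_i=dP_{ii}+\beta\sum_jP_{ij}(z_j-m_i)^\top A(z_j-m_i)+\beta P_{ii}\,z_i^\top A(z_i-m_i).
$$

The first two terms are nonnegative. The last equals

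$$
P_{ii}\sum_jP_{ij}\log\frac{P_{ii}}{P_{ij}}\ \ge\ P_{ii}\log P_{ii}\ \ge\ -1.
$$

The field $(m_i-z_i)_i$ thus has divergence at least $-n(d+1)$. Liouville's formula gives $\det D\Phi_t^\beta\ge e^{-n(d+1)t}$. ∎

### Proof of Theorem 3.3

**Step 1: The singular set.** For each $i$ and each pair $j\ne k$, call $g(Z)=z_i^\top A(z_k-z_j)$ a *tie form*. We identify $g$ with $-g$.

If $Au=0$, then $u^\top(A+A^\top)u=0$, so $(A+A^\top)u=0$. Hence $\operatorname{rank}A\ge2$. Since $z_i$ and $z_k-z_j$ are independent linear coordinates, each tie form has rank at least four. It is therefore irreducible over $\mathbb C$.

Different tie forms are not proportional. Indeed, $g$ contains products of coordinates from exactly the token pairs $\{i,j\}$ and $\{i,k\}$. This includes the case $i\in\{j,k\}$, because $A+A^\top\ne0$.

Write $L_\ell g=\nabla g\cdot F_\ell Z$, which is again a quadratic form. Let $\mathcal S$ be the union of

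- the sets $\{g=g'=0\}$ for different tie forms $g,g'$, and
- the sets $\{g=L_\ell g=0\}$ for which $L_\ell g$ is not a scalar multiple of $g$.

By irreducibility, $\mathcal S$ is a real algebraic set of codimension at least two. Within any fixed ball, the $\varepsilon$-neighborhood of such a set has volume $O(\varepsilon^2)$ [Wongkew, 1993].

**Step 2: Uniqueness until $\mathcal S$ is reached.** Start where no tie form vanishes. While all maximizers are unique, every solution follows the same linear field $F_\ell$.

Suppose the first tie among maximizers occurs at $Z_1\notin\mathcal S$. Only one tie form vanishes there. Thus exactly one token $i$ is tied, between $j=\ell(i)$ and one other index $k$. The form $g=z_i^\top A(z_k-z_j)$ was negative and has reached zero, so $L_\ell g$ cannot be a multiple of $g$. Since $Z_1\notin\mathcal S$, it follows that $L_\ell g(Z_1)>0$.

Let $\ell'$ agree with $\ell$ except that $\ell'(i)=k$, and put $\Delta=z_k-z_j$. The two fields differ by $\Delta$ in the $i$th slot. On $\{g=0\}$,

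$$
L_{\ell'}g-L_\ell g=\Delta^\top A\Delta+(\mathbf 1_{k=i}-\mathbf 1_{j=i})\,z_i^\top A\Delta=\Delta^\top A\Delta\ge0. \tag{C.1}
$$

Near $Z_1$, every admissible velocity is a convex combination of $F_\ell Z$ and $F_{\ell'}Z$. Both increase $g$ at a positive rate. Every solution therefore crosses the tie immediately and continues along $F_{\ell'}$. We can now repeat the argument.

Suppose the switches accumulate in finite time at $Z_*\notin\mathcal S$. Only one form $g$ vanishes at $Z_*$, so the late switches alternate between two maps $\ell,\ell'$. At a switch $\ell\to\ell'$ we have $L_\ell g>0$. At a switch $\ell'\to\ell$, (C.1) gives $L_\ell g\le L_{\ell'}g<0$. Hence $g=L_\ell g=0$ at $Z_*$, a contradiction.

All solutions therefore coincide up to the first time $T_*\le\infty$ at which they meet $\mathcal S$. Call the input *regular* if no tie form vanishes initially and $T_*=\infty$. Part 1 holds for these inputs, and part 2 follows from Proposition 2.3.

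**Step 3: Almost every input is regular.** Fix $R,T$, and work in the invariant set $\{\max_i|z_i|\le R\}$. Speeds there are at most $L=2R\sqrt n$. Let $E_{\beta,\varepsilon}$ be the set of inputs for which

$$
\operatorname{dist}\big(Z^\beta(t),\mathcal S\big)\le(L+1)\varepsilon\quad\text{for some }t\in\varepsilon\mathbb Z\cap[0,T].
$$

By Proposition 3.2 and Step 1, uniformly in $\beta$,

$$
\operatorname{Leb}(E_{\beta,\varepsilon})\le(1+T/\varepsilon)\,e^{n(d+1)T}\,O(\varepsilon^2)=O(\varepsilon).
$$

If $T_*\le T$, then $Z^\beta\to Z$ on $[0,T_*]$ by Step 2 and Proposition 2.3. Using the last grid time before $T_*$, we see that the input belongs to $E_{\beta,\varepsilon}$ for all large integers $\beta$. By Fatou's lemma, these inputs have outer measure $O(\varepsilon)$. Let $\varepsilon\to0$, and take the union over integer $R,T$. The initial zero sets of the tie forms are also null.

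**Step 4: The rate.** Increase $T$ if necessary so that it is not a switching time. Surround the finitely many switches by small disjoint intervals. Outside these intervals, uniform convergence gives $\dot Z^\beta=F_\ell Z^\beta+O(e^{-c\beta})$ for some $c>0$. Within one of them,

$$
\dot Z^\beta=F_\ell Z^\beta+\frac{(F_{\ell'}-F_\ell)Z^\beta}{1+e^{-\beta g(Z^\beta)}}+O(e^{-c\beta}).
$$

For large $\beta$, both $g(Z)$ and $g(Z^\beta)$ increase on this interval at a rate bounded below by a positive constant, and each vanishes once. Replacing the logistic factor by $\mathbf 1_{g(Z^\beta)>0}$ therefore changes the right side by $O(1/\beta)$ in $L^1(dt)$.

Suppose the error is $O(1/\beta)$ on entering the interval. By Grönwall's inequality it remains so until the earlier of the two zeros. The other zero follows within time $O(1/\beta)$, after which Grönwall's inequality applies with $F_{\ell'}$. Induction over the switches proves part 3. ∎

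### Two lemmas for symmetric weights

For Theorems 3.4 and 3.6, substitute $A^{1/2}z_i$ for $z_i$, so that $A=I$. This changes the covariance of $G$, but we use only that $G$ has a density.

**Lemma C.1 (Ordering and Leaders).** *Along the solution from a regular input:*

1. *Tokens remain distinct, and $|z_i(t)-z_j(t)|\ge e^{-t}|z_i(0)-z_j(0)|$.*
2. *If $i$ selects $j$, then $|z_j|^2\ge|z_i|^2+|z_j-z_i|^2$.*
3. *Once $M_a=\{a\}$, this remains true and $z_a$ is stationary. From then on, for some $\kappa>0$ and all $j$, we have $z_a\cdot(z_a-z_j)\ge\kappa|z_a-z_j|$. Any token at distance less than $\kappa$ from $z_a$ selects $a$.*

*Proof.* Maximality gives $(z_i-z_j)\cdot(z_{\ell(i)}-z_{\ell(j)})\ge0$. Hence $\frac d{dt}|z_i-z_j|^2\ge-2|z_i-z_j|^2$, which proves 1. Part 2 restates $z_i\cdot z_j\ge|z_i|^2$.

For 3, at the given time all tokens lie in the convex cone $\{y:z_a\cdot(z_a-y)\ge\kappa|z_a-y|\}$ for some $\kappa>0$. They stay in this fixed cone because the hull shrinks. While token $a$ is at the apex, it is its own unique maximizer by part 1, so it never leaves. Finally, for $j\ne a$,

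$$
z_i\cdot(z_a-z_j)\ge(\kappa-|z_i-z_a|)\,|z_a-z_j|,
$$

which proves the last assertion. ∎

**Lemma C.2 (Bounded Switching).** *Suppose that on $[0,T]$ the solution from a regular input has token norms at most $R$ and pairwise distances at least $\delta$. Then its number of switches on $[0,T]$ is bounded in terms of $n,R,\delta,T$.*

*Proof.* Divide $[0,T]$ into windows of length at most $\delta^2/(16R^2)\le1$. Within a window, each $|z_j|^2-|z_i|^2$ changes by at most $\delta^2/2$. Order the tokens by decreasing norm at the start of the window. By Lemma C.1(2), throughout the window each token selects only itself or an earlier token.

Fix $i$ and a subinterval on which no earlier token switches. For each earlier $j$, put

$$
\Pi_j=\tfrac12|z_j|^2+z_i\cdot\dot z_j.
$$

Then $|\Pi_j|\le\frac52R^2$ and $|\dot\Pi_j|\le10R^2$. When $i$ switches from $j$ to $k$, with $j,k\ne i$, the left derivative of the score difference satisfies

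$$
0\le\frac d{dt}\big[z_i\cdot(z_k-z_j)\big]
=z_j\cdot(z_k-z_j)+z_i\cdot(\dot z_k-\dot z_j)
=\Pi_k-\Pi_j-\tfrac12|z_k-z_j|^2.
$$

Thus $\Pi_{\ell(i)}$ jumps upward by at least $\delta^2/2$. This can happen at most $30R^2/\delta^2$ times on the subinterval. By Lemma C.1(3), token $i$ switches to itself at most once and never switches away.

If $N_i$ counts its switches in the window, then

$$
N_i\le1+\frac{30R^2}{\delta^2}\Big(1+\sum_{j\text{ earlier}}N_j\Big).
$$

Induct along the ordering and sum over the windows. ∎

### Proof of Theorem 3.4

We use the structure $\mathbb R_{\rm an}$. Its definable sets are those described by first-order formulas in polynomials and analytic functions restricted to compact boxes. This structure is o-minimal [van den Dries and Miller, 1996]. In particular, a definable subset of $\mathbb R$ is a finite union of points and intervals, and a bounded definable function on $(0,\varepsilon_0)$ has a limit at $0$.

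Fix $T$, and choose a closed ball $B$ about $Z_0$ in which the tokens are distinct. By Lemmas C.1 and C.2, solutions from regular inputs in $B$ have at most some number $N$ of switches on $[0,T]$.

A pure solution with at most $N$ switches is specified by its input, one of finitely many sequences of maps $\ell$, and its switching times. Its position is a product of matrices $e^{sF_\ell}$, with $s\in[0,T]$, applied to the input. The requirement that $\ell(i)\in M_i$ throughout each segment is first-order. Hence the set $B'\subset B$ of inputs having exactly one such path is definable. So is the map $\Phi_t$ giving the position of that path at time $t$. The set $B'$ contains every regular input in $B$.

By Fubini's theorem, for almost every $G$, the input $Z_0+\varepsilon G$ is regular for almost every $\varepsilon>0$. Fix such a $G$. By o-minimality, this input lies in $B'$ for all sufficiently small $\varepsilon$, and $\Phi_t(Z_0+\varepsilon G)$ converges as $\varepsilon\downarrow0$ for each $t\le T$. The paths are uniformly Lipschitz, so the convergence is uniform.

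Along a subsequence, the sequence of maps $\ell$ is fixed and the switching times converge. The maximizing inequalities pass to the limit, so the limiting path is a pure solution from $Z_0$.

For each fixed $\varepsilon$, Theorem 3.3 identifies the inner limit almost surely with the solution from $Z_0+\varepsilon G$. Since $T$ was arbitrary, both weak limits exist. The final assertion follows from uniqueness at regular inputs. ∎

### Proof of Theorem 3.5

Fix the Gaussian vectors. At the unperturbed input, each token $k\le r$ strictly prefers itself. Each token $i>r$ strictly prefers the keys in $M_i$ to all other tokens, since an interior point cannot maximize a nonzero linear functional. Speeds are bounded, so for large $b$ these preferences hold with a gap $c>0$ on a fixed interval $[0,t_0]$.

Since $\beta(t)\ge bt$, we have $|\dot z_k|=O(e^{-cbt})$ for $k\le r$. Thus $z_k=\mu_k+O(1/b)$ on $[0,t_0]$.

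Fix $i>r$, and use (3.1) with $a=a_i$. Then $dy/d\tau=\sum_jP_{ij}z_j$. Up to a common term, the logits of the keys $k\in M_i$ are

$$
\tau\big(y\cdot\mu_k+O(b^{-1/2})\big),
$$

uniformly for $t\le t_0$. Every other token has weight at most $e^{-c\tau\sqrt b}$. By Grönwall's inequality, $y(\tau)\to Y_\tau(G_i/\sqrt\gamma)$ on bounded intervals of $\tau$.

For $k\in M_i$, define the disjoint open sets

$$
E_k=\{y:y\cdot(\mu_k-\mu_j)>1\text{ for all }j\in M_i\setminus\{k\}\}.
$$

For $y\in\overline{E_k}$ and large $b$, we have $1-P_{ik}\le ne^{-\tau/2}$. Also $\mu_k\cdot(\mu_k-\mu_j)=\frac12|\mu_k-\mu_j|^2>0$. Hence there is a $\tau_0$, independent of $b$ and of the Gaussian vectors, after which $E_k$ is forward invariant. This holds for (3.2), and for the full dynamics while $t\le t_0$.

Let $\Omega_{ik}$ be the increasing union of the sets $Y_\tau^{-1}(E_k)$ over $\tau\ge\tau_0$. By Proposition 3.1, its standard Gaussian measure is

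$$
\lim_{\tau\to\infty}\int_{E_k}\hat p_\tau=\frac1{|M_i|}.
$$

Thus $G_i/\sqrt\gamma$ almost surely belongs to exactly one of these sets, which defines $k_i$. Independence and the probability formula follow.

For large $b$, the token enters $E_{k_i}$ at a bounded value of $\tau\ge\tau_0$ and remains there. Consequently $P_{ik_i}(t)\to1$ for $0<t\le t_0$, which gives the stated limit on $[0,t_0]$.

Along the stated path, $z_i\cdot(\mu_{k_i}-\mu_j)>0$ for all $t>0$ and all $j\le r$ with $j\ne k_i$, and the interior tokens remain interior. All maximizers are therefore unique, so this path is the only continuation from $t_0$. Proposition 2.3 extends the convergence to all times. ∎

### Proof of Theorem 3.6

**Every token converges.** We have $\frac d{dt}|z_i|^2=2\max_jz_i\cdot(z_j-z_i)$. The right side is nonnegative, Lipschitz and integrable, so it tends to zero.

The limiting hull $\mathcal K$ is the convex hull of any subsequential limit of $Z(t)$, and hence is a polytope. An accumulation point $u$ of $z_i$ satisfies $u\cdot(w-u)\le0$ for all $w\in\mathcal K$. Thus $u$ is the projection of the origin onto the affine hull of the face containing $u$ in its relative interior. There are finitely many such points, and the accumulation set is connected. So $z_i\to v_i$, with $v_i\cdot v_j\le|v_i|^2$ for all $j$.

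**Every limit is the position of a leader.** Suppose not, and choose a limit $v$ of largest norm among the exceptions. Put

$$
\mathcal C=\{i:v_i=v\},\qquad \mathcal T=\{j\notin\mathcal C:v\cdot v_j=|v|^2\}.
$$

For $j\in\mathcal T$ we have $|v_j|>|v|$. Hence $v_j$ is the position of a leader, and $\dot z_j\to0$ by Lemma C.1(3). At late times, tokens of $\mathcal C$ select only within $\mathcal C\cup\mathcal T$. Therefore $v\cdot\dot z_k\to0$ for every $k\in\mathcal C\cup\mathcal T$.

At a late time without a switch, take a token $i$ of largest norm in $\mathcal C$. It is not a leader, so by Lemma C.1(2) it selects some $j\in\mathcal T$. Let $w=v_j$ and $\mathcal D=\{k:v_k=w\}$. As long as $i$ selects within $\mathcal D$, every $k\in(\mathcal C\cup\mathcal T)\setminus\mathcal D$ satisfies

$$
\frac d{dt}\big[z_i\cdot(z_j-z_k)\big]=(w-v)\cdot(w-v_k)+o(1)=w\cdot(w-v_k)+o(1)>0.
$$

The last inequality follows from Lemma C.1(3). No such $k$ can overtake $j$, so $i$ selects within $\mathcal D$ forever. Then $z_i\to w\ne v$, a contradiction.

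By Lemma C.1(3), each token eventually selects the stationary leader at its limit, and that point is a vertex of $\mathcal K$. Solving $\dot z_i=v_i-z_i$ gives the formula. There are finitely many earlier switches by Theorem 3.3. ∎

### Proof of Theorem 3.7

**Moving the temperature into the initial condition.** Write $z=(q,k,h,s)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb R$. Define

$$
z^\top Az'=q\cdot k',\qquad Vz=(h,0,0,k^{(1)}),
$$

where $k^{(1)}$ is the first coordinate of $k$. All $k_j$ and $h_j$ are constant under (2.1). With $p_j(u)=e^{u\cdot k_j}/\sum_le^{u\cdot k_l}$, put

$$
f(u)=\sum_jp_j(u)(h_j-h_9),\qquad \varphi(u)=\sum_jp_j(u)\big(k_j^{(1)}-k_9^{(1)}\big).
$$

Then $u(\tau)=\beta q_9(\tau/\beta)$ satisfies

$$
u'=f(u),\qquad u(0)=\beta q_9(0),\qquad s_9(1)-s_9(0)=\frac1\beta\int_0^\beta\varphi(u(\tau))\,d\tau. \tag{C.2}
$$

**A flow with two sinks.** Let $J$ be counterclockwise rotation by $\pi/2$. Choose the following reference values.

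| Tokens | $k_j$ | $h_j$ |
|---|---|---|
| $1,\dots,6$ | $(\pm2,0)$, $(\pm1,\pm2)$ | $(J-I)k_j$ |
| $7,8$ | $(\pm1,0)$ | $-10(J-I)k_j$ |
| $9$ | $0$ | $0$ |

For these values, $f=(J-I)\nabla H/\sum_le^{u\cdot k_l}$, where

$$
H(u)=2\cosh2u_1+4\cosh u_1\cosh2u_2-20\cosh u_1.
$$

The function $H$ tends to infinity with $|u|$ and strictly decreases along nonconstant orbits. Its critical points are $0$ and $u^\pm=(\pm\operatorname{arcosh}2,0)$, so every orbit converges to one of them.

The Hessian is $\operatorname{diag}(-8,16)$ at $0$ and $\operatorname{diag}(24,32)$ at $u^\pm$. The trace and determinant of the linearization show that $0$ is a saddle and that $u^\pm$ are hyperbolic sinks. Both $f$ and $\varphi$ are odd, and $\varphi_0:=\varphi(u^+)>0$.

**Spiraling at infinity.** The first six keys form a hexagon with the other three in its interior. Its edge normals have directions $(\pm2,\pm1)$ and $(0,\pm1)$. It follows that any key maximizing $\theta\cdot k_j$, for a unit vector $\theta$, makes an angle of at most $\arctan(3/4)<\pi/4$ with $\theta$. Since $J-I$ is a positive multiple of rotation by $3\pi/4$, such a key satisfies

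$$
\theta\cdot h_j<0,\qquad J\theta\cdot h_j>0.
$$

By compactness, there is an $\eta>0$ such that, for every $\theta$ and $j$, either both inequalities hold with margin $3\eta$, or $\theta\cdot k_j$ is at least $3\eta$ below the maximum. This alternative persists with margin $2\eta$ for nearby parameters, with $h_j-h_9$ in place of $h_j$. Keys of the second kind have weight at most $e^{-2\eta|u|}$ at $u=|u|\theta$. So there is a $\rho$ such that, uniformly for nearby parameters,

$$
\theta\cdot f(u)\le-\eta,\qquad J\theta\cdot f(u)\ge\eta\qquad\big(|u|\ge\rho,\ \theta=u/|u|\big). \tag{C.3}
$$

**Two subsequences.** For the reference parameters, choose $a$ with $|a|>\rho$ outside the stable curve of the saddle. After changing its sign if necessary, the orbits from $\pm a$ converge to $u^\pm$. Hyperbolic sinks persist under perturbation. We may therefore shrink the parameter neighborhood so that $|\varphi|\le3$ everywhere and the orbits from $\pm a$ converge to sinks at which $\pm\varphi>\varphi_0/2$.

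Fix parameters in this neighborhood and follow these two orbits backward. By (C.3) and the boundedness of $f$, their radii grow between two positive linear rates. Their angles change monotonically at speed at least $\eta/|u|$. Both orbits thus wind around the origin infinitely often.

For any $q=q_9(0)\ne0$, there are consequently sequences $\beta_m^\pm\to\infty$ such that $\beta_m^\pm q$ lies on the backward orbit of $\pm a$. By (C.3), the forward orbit from this point reaches $\pm a$ within time $\beta_m^\pm|q|/\eta$. For sufficiently small $|q|$, (C.2) gives, along the respective sequences,

$$
\liminf_{m\to\infty}\ \pm\big(s_9(1)-s_9(0)\big)\ \ge\ \Big(1-\frac{|q|}\eta\Big)\frac{\varphi_0}2-\frac{3|q|}\eta\ >\ 0.
$$

Thus $Z^\beta(1)$ does not converge. We required only that the $(k_j,h_j)$ lie near their reference values and that $q_9(0)$ be small and nonzero, which describes an open set of inputs. Applying Proposition 2.3 to the two sequences gives two different solutions. ∎
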